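\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\wm}{w_{\min}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\Tran}{Tran}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{The Sparse Hausdorff Moment Problem:\\ Sharp Sample Complexity in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A coin is drawn from an unknown mixture of $k$ coins and tossed $2k-1$ or $2k$ times. How many repetitions identify the mixture? Suppose the biases are $\zeta$ apart and the weights are at least $\wm$. We show that, for small $\eps$, finding all parameters to within $\eps$ takes
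\[ k^{\pm O(1)}\cdot\frac{\Lambda^4}{\eps^2\min\{\zeta,\wm\}^2} \]
repetitions, where $\Lambda=\Lambda(k,\zeta)$ is explicit and of order $(\Theta(1)/(k\zeta))^{k-1}$. The upper and lower bounds agree up to a polynomial in $k$, so they fix the base of the exponential as well as the exponent. For instance, at $\zeta=1/k$ the dependence on $k$ is $e^{4k}k^{\pm O(1)}$, where the earlier bounds were $e^{\Omega(k)}$ and $k^{O(k)}$. After sampling, the algorithm needs $k\cdot\mathrm{polylog}\,k$ arithmetic operations, down from $O(k^2)$.

With no assumption on separation or weights, we reach transportation distance $\eps$ in the same time from $(O(1)/(k\eps))^{4k-2}$ repetitions. This is optimal up to the constant in the base.
\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
Let $\mathcal P$ be a distribution on $[0,1]$ with $k$ atoms. Its moments $\mu_1,\dots,\mu_{2k-1}$ determine it, and the sparse Hausdorff moment problem asks to recover it when these moments are noisy. In the statistical version, the \emph{$k$-coin problem}, each sample is the number of heads in $m$ tosses of a coin whose bias is drawn from $\mathcal P$. The problem is a subroutine in learning topic models~\cite{RSS,LRSS} and is the most symmetric case of identifying a mixture of product distributions~\cite{GJMRS}. Its sample complexity is exponential in $k$. The base and the exponent therefore govern the cost, and our aim is to determine them.

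\paragraph{The method.}
We compute the Gauss quadrature rule of the empirical moments, which is a form of Prony's method. The analysis takes place in the Lagrange basis $\ell_1,\dots,\ell_k$ of the true biases. There the Hankel matrix is diagonal, and the error of the output is controlled by the sampling errors of the polynomials $\ell_i\ell_j$ and $x\ell_i\ell_j$. The variance of each such error is essentially the squared maximum of the homogenized polynomial over an ellipsoid in $\mathbb C^2$. We solve the resulting extremal problem up to polynomial factors. The extremal configurations then yield the lower bound.

\paragraph{Prior work on the $k$-coin problem.}
Gordon, Mazaheri, Rabani and Schulman~\cite{GMRS} identify the mixture with $m=2k$ from $\wm^{-2}\eps^{-O(1)}(2/\zeta)^{O(k)}$ samples in $k^{2+o(1)}$ operations, improving on~\cite{RSS,LRSS,KKMMR}. Their proof gives $1/\zeta$ the exponent $8k$. For the closely related mixtures of exponentials, Kim et al.~\cite{KKMMR} have sample bounds growing as $(2e/\zeta)^{4k}$ for the locations and $(2e/\zeta)^{6k}$ for the weights, and a lower bound growing as $(2k\zeta)^{-4k}$.

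Without separation, Wu and Yang~\cite{WY} show that moment error $\xi$ implies transportation error $O(k\,\xi^{1/(2k-1)})$; their algorithm solves a semidefinite program. Fan and Li~\cite{FL} need moment accuracy $(\eps/k)^{O(k)}$ and $O(k^2)$ operations, the best runtime we know of.

On the negative side, $e^{\Omega(k)}$ samples are necessary~\cite{RSS}. For product mixtures this was extended to $(k\zeta)^{-\Omega(k)}$ in~\cite{GJMRS}, which notes the remaining gap at $\zeta=k^{-1-o(1)}$. All of the upper bounds above exceed the lower bounds by a factor $k^{\Omega(k)}$.

\paragraph{Our result.}
Define
\begin{equation}\label{eq:Lambda}
\Psi_d=\max_{0\le v\le1}\prod_{j=0}^{d-1}\bigl(1+v(1-2j\zeta)\bigr),\qquad
\Lambda=\frac1{(k-1)!\,\zeta^{k-1}}+\frac{\Psi_{k-2}}{(k-2)!\,\zeta^{k-2}} .
\end{equation}
For $\zeta\le1/(2k)$ the maximum is at $v=1$, and the second term of $\Lambda$ is $2^{k-2}\binom{1/\zeta}{k-2}$. We prove that for $m\in\{2k-1,2k\}$ the \textbf{sample complexity} of identification with failure probability $\delta$ is
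\[ k^{\pm O(1)}\cdot\frac{\Lambda^4\log(1/\delta)}{\eps^2\min\{\zeta,\wm\}^2}, \]
and that it is attained with \textbf{post-sampling runtime} $O(k\log^4k+k\log^2k\log\log\frac1{\eps\zeta})$ (Theorems~\ref{thm:main} and~\ref{thm:lower}). The lower bound assumes $\zeta\le1/k$, $\wm\le1/(2k)$ and $\eps\le k^{-C_0}\max\{\zeta,\wm\}$ for an absolute constant $C_0$. For coarser accuracy we give an upper bound only.

Up to polynomial factors in $k$, $\Lambda^4$ equals $e^{4k}$ at $\zeta=1/k$, equals $2^{12k}$ at $\zeta=1/(2k)$, and equals $(e/(k\zeta))^{4k-4}(1+2^k\zeta)^4$ for $\zeta\le1/k^2$. The two terms of $\Lambda$ come from two different worst cases. Below $\zeta\approx2^{-k}$, the hardest source is a cluster of nearly fair coins. Between $2^{-k}$ and $1/(2k)$, it is a cluster of $k-1$ coins at one end of $[0,1]$ with a single coin at the other end, whose role is to supply noise.

Theorem~\ref{thm:free} removes the assumptions on $\zeta$ and $\wm$. It rests on a moment comparison inequality (Lemma~\ref{lem:compare}) in which the factor $k$ of~\cite{WY} becomes $1/k$.

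As in~\cite{GMRS,FL}, runtime counts exact arithmetic operations. We make no claim about bit complexity.

\paragraph{Related work.}
Lagrange and Hermite polynomials describe the first-order conditioning of the map from moments to quadrature rules; see Gautschi~\cite{Gau} and Beckermann, Golub and Labahn~\cite{BGL}. For fixed $k$, Katz, Diab and Batenkov~\cite{KDB} prove that Prony's method amplifies deterministic noise by the optimal powers $\zeta^{2-2k}$ for nodes and $\zeta^{1-2k}$ for weights. Also for fixed $k$, the exponent $4k-2$ of the transportation rate is due to Heinrich and Kahn~\cite{HK}. What is new here is the dependence on $k$, under the true sampling noise.

We borrow several tools. Lemma~\ref{lem:sphere} is the standard integral formula for the Bombieri norm~\cite{BBEM}. Moment comparison through Newton interpolation comes from~\cite{WY}. Bui~\cite{Bui} combines interpolation with a mollifier, with unspecified dependence on $k$; we use a band-limited mollifier. Regularizing Prony's method is an idea of~\cite{FL}, who use ridge regression. Finite differences are a standard source of moment-matching lower bounds. Our runtime comes from classical fast subroutines~\cite{BGY,BM,Pan}.

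\section{Mixture Models and Notation}

Throughout, $k\ge2$ and $n=2k-1$. We write $A\lesssim B$ if $A\le k^CB$ for an absolute constant $C$.

\begin{definition}[Models]
A $k$-coin model $\M=(\alpha,w)$ has biases $\alpha_j\in[0,1]$ and a probability vector $w$ of weights. We identify it with $\sum_jw_j\delta_{\alpha_j}$. The class $\CC=\CC(k,\zeta,\wm)$ consists of the models with $\alpha_{j+1}-\alpha_j\ge\zeta$ and $w_j\ge\wm$ for all $j$.
\end{definition}

\begin{definition}[Snapshots]
Let $B_l(x)=\binom mlx^l(1-x)^{m-l}$. An $m$-snapshot is a random $J\in\{0,\dots,m\}$ with law $\pi_l=\sum_jw_jB_l(\alpha_j)$.
\end{definition}

Since a toss can be discarded, we prove upper bounds for $m=n$ and lower bounds for $m=2k$.

\begin{definition}[Distances]
$\dist(\M,\M')$ is the least value of $\max\{\|\alpha-\alpha'\|_\infty,\|w-w'\|_\infty\}$ over relabelings of the coins. $\Tran(\M,\M')$ is the supremum of $\int f\,d(\M-\M')$ over $1$-Lipschitz $f$.
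\end{definition}

\begin{definition}[Functionals]
The true functional is $L(p)=\sum_jw_jp(\alpha_j)$, with moments $\mu_j=L(x^j)$. Numbers $\tilde\mu_0=1,\tilde\mu_1,\dots,\tilde\mu_n$ define a linear functional on polynomials of degree at most $n$ by $\tilde L(x^j)=\tilde\mu_j$. We put $\Delta=\tilde L-L$. We call $\tilde L$ \emph{positive} if $\tilde L(f^2)>0$ for every real $f\ne0$ of degree less than $k$.
\end{definition}

A positive functional has a Gauss rule with nodes $y_1<\dots<y_k$ and weights $u_j>0$ (Theorem~\ref{thm:gauss}). We write $\|p\|_1$ for the sum of the absolute values of the monomial coefficients of $p$. Since $\zeta\le1/(k-1)$ and $1\le\Psi_d\le2^d$,
\begin{equation}\label{eq:size}
1/\zeta\le\Lambda\le\bigl(2e/((k-1)\zeta)\bigr)^{k-1}.
\end{equation}

\section{Properties of Lagrange Polynomials}

Fix $\M\in\CC$ and let
\[ \ell_i(x)=\prod_{j\ne i}\frac{x-\alpha_j}{\alpha_i-\alpha_j},\qquad \F=\{\ell_i\ell_j,\ x\ell_i\ell_j:1\le i,j\le k\}. \]
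Write a real polynomial of degree at most $n$ as $p=\sum_{l=0}^n\hat p_lB_l$, with $m=n$. Its homogenization in degree $n$ is $p^h(X,Y)=\sum_l\hat p_l\binom nlX^lY^{n-l}$. We homogenize $\ell_i$ in degree $k-1$, so that each factor $x-\alpha_j$ becomes $(1-\alpha_j)X-\alpha_jY$. For $a\in[0,1]$ let
\[ S_a=\{(\sqrt a\,U,\sqrt{1-a}\,V):U,V\in\mathbb C,\ |U|^2+|V|^2=1\}. \]
By Cauchy--Schwarz, $|X|+|Y|\le1$ on $S_a$.

\begin{lemma}\label{lem:sphere}
$\sum_l\hat p_l^2B_l(a)\le2k\max_{S_a}|p^h|^2$.
\end{lemma}
\begin{proof}
Take $(U,V)$ uniform on the unit sphere of $\mathbb C^2$. The two phases are independent and uniform, and $|U|^2$ is uniform on $[0,1]$. So the monomials $U^lV^{n-l}$ are orthogonal, with mean squares $1/((n+1)\binom nl)$. Hence the mean of $|p^h(\sqrt aU,\sqrt{1-a}V)|^2$ is $\sum_l\hat p_l^2B_l(a)/(n+1)$.
\end{proof}

\begin{lemma}\label{lem:lagrange}
For every $a\in[0,1]$, $\max_{S_a}|\ell_i^h|\le2\Lambda/\zeta$. If $a$ is one of the biases, then $\max_{S_a}|\ell_i^h|\le(e^4+k)\Lambda$.
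\end{lemma}
\begin{proof}
Let $I$ be a set of $d$ indices other than $i$, and suppose $r$ of them are less than $i$. Then
\begin{equation}\label{eq:den}
\prod_{j\in I}|\alpha_i-\alpha_j|\ge\zeta^dr!\,(d-r)!\ge\zeta^dd!\,2^{-d}.
\end{equation}
Let $(X,Y)\in S_a$ and $v=1-2|X|\in[-1,1]$. Since $|Y|\le1-|X|$,
\[ |(1-\alpha_j)X-\alpha_jY|\le\tfrac12\bigl(1+v(2\alpha_j-1)\bigr)\le1. \]
List the numbers $2\alpha_j-1$, $j\in I$, in decreasing order. They are at most $1,\,1-2\zeta,\,1-4\zeta,\dots$, and the same holds for their negatives. Whatever the sign of $v$, we obtain
\begin{equation}\label{eq:partial}
\prod_{j\in I}\frac{|(1-\alpha_j)X-\alpha_jY|}{|\alpha_i-\alpha_j|}\le\frac{\Psi_d}{d!\,\zeta^d}.
\end{equation}
The first claim follows from $d=k-1$ and $\Psi_{k-1}\le2\Psi_{k-2}$.

Now let $a$ be a bias. If some $\alpha_j$ is farther than $1/k$ from $\alpha_i$, its factor in $\ell_i^h$ is at most $k$. Applying \eqref{eq:partial} to the other $k-2$ factors gives $|\ell_i^h|\le k\Lambda$.

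Otherwise $|a-\alpha_j|\le2/k$ for all $j$, and
\[ |(1-\alpha_j)X-\alpha_jY|\le\sqrt{a(1-a)}\,\bigl|\sqrt{1-a}\,U-\sqrt a\,V\bigr|+|a-\alpha_j|\,|X+Y|\le\tfrac12(1+4/k). \]
Together with \eqref{eq:den} this gives $|\ell_i^h|\le e^4/((k-1)!\,\zeta^{k-1})\le e^4\Lambda$.
\end{proof}

\begin{corollary}\label{cor:var}
If $p\in\F$ and $J$ is an $n$-snapshot, then $\mathbb E\,\hat p_J^2\lesssim\Lambda^4$ and $\max_l|\hat p_l|\lesssim\Lambda^4$.
\end{corollary}
\begin{proof}
The form $p^h$ is $\ell_i^h\ell_j^h$ times $X+Y$ or $X$, and the last factor has modulus at most $1$ on $S_a$. For the first bound, apply the two lemmas at each bias and average with the weights $w$. For the second, integrate Lemma~\ref{lem:sphere} over $a\in[0,1]$, using $\int_0^1B_l=1/(2k)$. This gives $\sum_l\hat p_l^2\le(2k)^2(2\Lambda/\zeta)^4$, and $1/\zeta\le\Lambda$ by \eqref{eq:size}.
\end{proof}

\section{The Empirical Moments}

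Let $h_l$ be the fraction of $s$ independent $n$-snapshots that equal $l$. Put
\begin{equation}\label{eq:mom}
\tilde\mu_j=\sum_{l\ge j}\frac{\binom lj}{\binom nj}h_l=\frac{(n-j)!}{n!}\sum_{l\ge j}\frac{l!\,h_l}{(l-j)!}.
\end{equation}
The second form shows that one convolution computes all the $\tilde\mu_j$. Since $x^j=\sum_l\binom lj\binom nj^{-1}B_l$, the value $\tilde L(p)$ is the sample mean of $\hat p_J$. Its expectation is $L(p)$.

\begin{lemma}\label{lem:sample}
Let $\M\in\CC$ and $\eta,\delta\in(0,\frac12]$. With $s=k^{O(1)}\Lambda^4\eta^{-2}\log(1/\delta)$ samples, $\max_{p\in\F}|\Delta(p)|\le\eta$ with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
By Bernstein's concentration inequality and Corollary~\ref{cor:var}, each $p\in\F$ satisfies
\[ \Pr(|\Delta(p)|>\eta)\le2\exp\bigl(-s\eta^2/(k^{O(1)}\Lambda^4)\bigr). \]
Take a union bound over the at most $2k^2$ members of $\F$.
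\end{proof}

\section{Learning the Source}

Algorithm~\ref{alg} takes moments, a lower bound $g$ on the gaps between the nodes, and a tolerance $\theta$. If a step is undefined or exceeds the stated time, which can happen only in the failure event, it returns an arbitrary model.

\begin{algorithm}[h]
\caption{\textsc{Quadrature}$(\tilde\mu,g,\theta)$}\label{alg}
\begin{algorithmic}[1]
\State Solve the Hankel system $\sum_{j<k}\tilde\mu_{i+j}Q_j=-\tilde\mu_{i+k}$, $0\le i<k$. Set $Q(z)=z^k+\sum_{j<k}Q_jz^j$.
\State $G(z)\gets$ the polynomial part of $Q(z)\sum_{j<k}\tilde\mu_jz^{-j-1}$.
\State $\beta_1,\dots,\beta_k\gets$ real parts of approximations, to within $\theta g/(32k^2)$, of the roots of $Q$.
\State $\tilde\alpha_i\gets$ the point of $[0,1]$ nearest to $\beta_i$, and $u_i'\gets\max\{0,\,G(\beta_i)/Q'(\beta_i)\}$.
\State Output $\tilde\M=(\tilde\alpha,\ u'/\sum_iu_i')$.
\end{algorithmic}
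\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\M\in\CC$, let $\eps,\delta\in(0,\frac12]$, and put $\tau=\min\{\eps\zeta,\eps\wm,\zeta\wm\}$. Compute \eqref{eq:mom} from
\[ s=k^{O(1)}\,\Lambda^4\,\tau^{-2}\log(1/\delta) \]
snapshots of length $2k-1$, and run \textsc{Quadrature}$(\tilde\mu,\zeta/2,\eps/2)$. With probability at least $1-\delta$, the output satisfies $\dist(\M,\tilde\M)\le\eps$. Given the histogram $h$, the computation takes $O(k\log^4k+k\log^2k\log\log\frac1{\eps\zeta})$ arithmetic operations.
\end{theorem}

Note that $\tau=\eps\min\{\zeta,\wm\}$ whenever $\eps\le\max\{\zeta,\wm\}$.

\begin{proof}
The auxiliary lemmas are proved in Section~\ref{sec:analysis}. Let $\eta=\tau/(140k)$.
\begin{enumerate}
\item By Lemma~\ref{lem:sample}, with probability at least $1-\delta$ we have $|\Delta(p)|\le\eta$ for all $p\in\F$.
\item By Lemma~\ref{lem:stable}, $\tilde L$ is then positive, and its Gauss rule satisfies $|y_i-\alpha_i|\le\min\{\eps/2,\zeta/4\}$ and $|u_i-w_i|\le\eps/2$. In particular the nodes lie in $[-1,2]$ and are $\zeta/2$ apart.
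\item Projection onto $[0,1]$ does not move $y_i$ away from $\alpha_i$. By Lemma~\ref{lem:fast}, the algorithm computes the projected rule to within $\eps/2$ in the stated time.\qedhere
\end{enumerate}
\end{proof}

\begin{corollary}[Deterministic noise]
The same accuracy and runtime hold for any input with $\tilde\mu_0=1$ and
\[ \max_{j\le n}|\tilde\mu_j-\mu_j|\le\frac{\tau}{140k}\cdot4^{1-k}\binom{2/\zeta}{k-1}^{-2}=\tau\cdot(\Omega(k\zeta))^{2k-2}. \]
\end{corollary}
\begin{proof}
The numerator of $\ell_i$ has norm $\prod_{j\ne i}(1+\alpha_j)\le\prod_{j=0}^{k-2}(2-j\zeta)$. By \eqref{eq:den}, $\|\ell_i\|_1\le2^{k-1}\binom{2/\zeta}{k-1}$. The norm $\|\cdot\|_1$ is submultiplicative, so the conclusion of step~1 holds.
\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_0$ with the following property. Let $\zeta\le1/k$, $\wm\le1/(2k)$, $\delta\le1/8$ and $\eps\le k^{-C_0}\max\{\zeta,\wm\}$. Suppose an estimator uses $s$ snapshots of length $2k$ and, for every $\M\in\CC$, achieves $\dist(\M,\tilde\M)\le\eps$ with probability at least $1-\delta$. Then
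\[ s\gtrsim\frac{\Lambda^4\log(1/\delta)}{\eps^2\min\{\zeta,\wm\}^2}. \]
\end{theorem}
\begin{proof}
Let $C_1$ be the constant of Lemma~\ref{lem:pair}, and put $C_0=2C_1+6$. We choose the parameters $\bar w$ and $t$ of that lemma in one of two ways. In both, $t\le k^{-C_1}\zeta$.
\begin{enumerate}
\item If $\zeta\le\min\{\wm,k^{-C_1}\}$, take $\bar w=3/(4k)$ and $t=12k^2\eps\zeta$. By part (iii), $w_i$ differs from every $w_j'$ by at least $9\eps/4$.
\item Otherwise $\wm\le k^{C_1}\zeta$, and so $\eps\le k^{C_1-C_0}\zeta$. Take $\bar w=3\wm/2$ and $t=3\eps$. By part (i), $\alpha_i$ differs from every $\alpha_j'$ by at least $3\eps$.
\end{enumerate}
In both cases $\dist(\M,\M')>2\eps$, so the estimator distinguishes the two models. In both cases $\bar wt\lesssim\eps\min\{\zeta,\wm\}$. Part (ii) and Theorem~\ref{thm:test} finish the proof.
\end{proof}

\begin{theorem}\label{thm:free}
Let $\M$ be an arbitrary $k$-coin model, $\eps\le1/(6k)$ and $\delta\le1/8$.
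\begin{enumerate}
\item From moments $\mu_1,\dots,\mu_n$ known to within $\xi=(n\eps/4000)^n$, one can compute a $k$-coin model $\tilde\M$ with $\Tran(\M,\tilde\M)\le\eps$ in $O(k\log^4k+k\log^2k\log\log\frac1\eps)$ arithmetic operations. Such moments are obtained with probability at least $1-\delta$ from $(O(1)/(k\eps))^{4k-2}\log(1/\delta)$ snapshots of length $2k-1$.
\item Any estimator with this guarantee needs $s\gtrsim(6k\eps)^{-(4k-2)}\log(1/\delta)$ snapshots, even if they have length $2k$.
\end{enumerate}
\emph{Proof in Section~\ref{sec:free}.}
\end{theorem}

\section{Implications for Topic Models}

The reductions of~\cite{RSS,LRSS}, summarized in~\cite[Section 6]{GMRS}, turn a pure $k$-topic model into at most $k$ instances of the $k$-coin problem. Each instance must be solved to some transportation accuracy $\eps'$. When $\log(1/\eps')$ is polynomial in $k$, Theorem~\ref{thm:free} solves all of them in $O(k^2\log^4k)$ operations after sampling, compared with $k^{3+o(1)}$ in~\cite{GMRS}. The cost of the reductions themselves is unchanged.

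\section{Analysis}\label{sec:analysis}

\subsection{Stability of the Gauss rule}

\begin{lemma}\label{lem:stable}
Let $\M\in\CC$, and suppose $|\Delta(p)|\le\eta\le\wm\zeta/(60k)$ for all $p\in\F$. Then $\tilde L$ is positive, and its Gauss rule satisfies
\[ |y_i-\alpha_i|\le3k\eta/\wm,\qquad|u_i-w_i|\le70k\eta/\zeta. \]
\end{lemma}
\begin{proof}
Write a polynomial of degree less than $k$ as $f=\sum_jf_j\ell_j$, where $f_j=f(\alpha_j)$, and put $N(f)=\sum_j|f_j|$. Let $\kappa=k\eta/\wm\le\zeta/60$. Both $|\Delta(f^2)|$ and $|\Delta(xf^2)|$ are at most
\[ \eta N(f)^2\le\kappa\sum_jw_jf_j^2=\kappa L(f^2). \]
So $\tilde L$ is positive. Moreover, $\tilde L(xf^2)/\tilde L(f^2)$ differs from $L(xf^2)/L(f^2)\in[0,1]$ by at most $2\kappa/(1-\kappa)\le3\kappa$. The min-max values of these two quotients are the $y_i$ and the $\alpha_i$. Hence $|y_i-\alpha_i|\le3\kappa$.

Now fix $i$, and let $f$ be a nonzero multiple of $Q(x)/(x-y_i)$, where $Q=\prod_j(x-y_j)$. Since $\tilde L(Q\ell_j)=0$ and $|y_i|\le2$,
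\[ w_j|\alpha_j-y_i|\,|f_j|=|\Delta((x-y_i)f\ell_j)|\le3\eta N(f). \]
For $j\ne i$ we have $|\alpha_j-y_i|\ge\zeta/2$, so $w_j|f_j|\le6\eta N(f)/\zeta$. Summing gives $\sum_{j\ne i}|f_j|\le N(f)/10$. We may therefore scale $f$ so that $f_i=1$. Then $N(f)\le2$, and for $j\ne i$ we have $|f_j|\le1$ and $w_j|f_j|\le12\eta/\zeta$.

Using $\sum_j\ell_j=1$ we get $|\Delta(f)|\le2k\eta$, and also $|\Delta(f^2)|\le4\eta$. It follows that $\tilde L(f)$ and $\tilde L(f^2)$ are both within $\lambda=14k\eta/\zeta\le w_i/4$ of $w_i$. As $f$ vanishes at every node but $y_i$, we have $u_i=\tilde L(f)^2/\tilde L(f^2)$. Therefore
\[ |u_i-w_i|\le\frac{3w_i\lambda+\lambda^2}{w_i-\lambda}\le5\lambda.\qedhere \]
\end{proof}

\subsection{Computing the Gauss rule}

\begin{lemma}\label{lem:fast}
Let $g,\theta\in(0,\frac12]$. Suppose $\tilde L$ is positive, and its nodes lie in $[-1,2]$ and are at least $g$ apart. Then Algorithm~\ref{alg} takes $O(k\log^4k+k\log^2k\log\log\frac1{\theta g})$ operations. After relabeling, each $\tilde\alpha_i$ is within $\theta$ of the projection of $y_i$ onto $[0,1]$, and $\sum_i|\tilde w_i-u_i|\le\theta$.
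\end{lemma}
\begin{proof}
The Hankel matrix in line 1 is positive definite. By Theorem~\ref{thm:fast}, lines 1, 2 and 4 take $O(k\log^2k)$ operations. Line 3 takes the stated time, by the root finder of that theorem applied to $Q(2z)$.

Line 1 says that $\tilde L(Qx^i)=0$ for $i<k$, so $Q=\prod_j(z-y_j)$. The expansion of $\sum_ju_j/(z-y_j)$ at infinity begins with $\sum_{j<k}\tilde\mu_jz^{-j-1}$, so $G/Q=\sum_ju_j/(z-y_j)$.

Label the $\beta_i$ so that $|\beta_i-y_i|\le\theta g/(32k^2)$, which gives the claim about $\tilde\alpha_i$. Fix $i$, and put $c_j=(\beta_i-y_i)/(\beta_i-y_j)$ for $j\ne i$. Then $\sum_{j\ne i}|c_j|\le\theta/(16k)$. Dividing $G(\beta_i)$ and $Q'(\beta_i)$ by $\prod_{j\ne i}(\beta_i-y_j)$ gives
\[ \frac{G(\beta_i)}{Q'(\beta_i)}=\frac{u_i+\sum_{j\ne i}u_jc_j}{1+\sum_{j\ne i}c_j}, \]
which is within $\theta/(8k)$ of $u_i$. Replacing negative values by $0$ does not increase the error, so $\sum_i|u_i'-u_i|\le\theta/8$. Normalizing at most doubles this sum.
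\end{proof}

\subsection{Two models that are hard to tell apart}

In this subsection $m=2k$, $\zeta\le1/k$ and $\wm\le1/(2k)$. Let $g=\zeta(1+\frac1{4k})$. We first record a configuration for which Lemma~\ref{lem:lagrange} is tight, and which leaves the biases a little room to move.

\begin{lemma}\label{lem:config}
There are $\alpha_1<\dots<\alpha_k$ in $(0,1-\zeta/4]$ with gaps at least $g$, an index $i$, a bias $a\ne\alpha_i$, and reals $z_1,z_2$ as follows. With $q(x)=\prod_j(x-\alpha_j)$ and $\rho(z)=(z^2/a+(1-z)^2/(1-a))^{1/2}$:
\begin{enumerate}
\item[(a)] $\frac1{6k}\le-z_\nu\le2k$ for $\nu=1,2$, and $|z_1-z_2|\ge\frac1{6k}$;
\item[(b)] $|q'(\alpha_i)|\lesssim|q'(\alpha_j)|$ for all $j$;
\item[(c)] $\rho(z_\nu)^k\,|q'(\alpha_i)|/|q(z_\nu)|\lesssim1/\Lambda$ for $\nu=1,2$;
\item[(d)] $\bigl|\sum_{j\ne i}1/(\alpha_i-\alpha_j)\bigr|\ge1/(kg)-4k$.
\end{enumerate}
\emph{Proof in Appendix~\ref{app:deferred}.}
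\end{lemma}

\begin{lemma}\label{lem:pair}
There is an absolute constant $C_1\ge1$ as follows. Let $\frac32\wm\le\bar w\le\frac3{4k}$ and $0<t\le k^{-C_1}\zeta$. Then there are $\M=(\alpha,w)$ and $\M'=(\alpha',w')$ in $\CC$, and an index $i$, such that:
\begin{enumerate}
\item[(i)] $|\alpha_i-\alpha_j'|\ge t$ for all $j$;
\item[(ii)] the laws of the $2k$-snapshots satisfy $\chi^2(\pi'\|\pi)\lesssim(\bar wt)^2/\Lambda^4$;
\item[(iii)] if $\zeta\le k^{-C_1}$, then $|w_i-w_j'|\ge\bar wt/(4k\zeta)$ for all $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
The constants implied by $\lesssim$ below do not depend on $C_1$, which we take large enough.

\emph{The models.} Take the configuration of Lemma~\ref{lem:config}. Let $\bar w_i=\bar w$, and let $\bar w_j=(1-\bar w)/(k-1)\ge1/k$ for $j\ne i$. Put
\[ R(x)=(x-z_1)(x-z_2),\quad D_j=R(\alpha_j)q'(\alpha_j)^2,\quad c=t\bar wD_i,\quad t_j=\frac c{\bar w_jD_j},\quad\alpha_j'=\alpha_j+t_j. \]
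Then $t_i=t$. By (a) and (b), $0<t_j\lesssim t$, so $t_j\le\zeta/(4k)$. Hence the $\alpha_j'$ lie in $[0,1]$ and are $\zeta$ apart, and (i) holds. Define
\[ \omega(x)=R(x)\prod_j(x-\alpha_j)(x-\alpha_j'),\qquad\Omega_j(x)=\frac{\omega(x)}{(x-\alpha_j)(x-\alpha_j')}, \]
\[ A_j=-\frac c{\omega'(\alpha_j)}=\frac{\bar w_jD_j}{\Omega_j(\alpha_j)},\qquad A_j'=\frac c{\omega'(\alpha_j')}=\frac{\bar w_jD_j}{\Omega_j(\alpha_j')}. \]
On $[\alpha_j,\alpha_j']$, each of the $2k$ linear factors of $\Omega_j$ equals the corresponding factor of $D_j$ up to relative error $\lesssim t/\zeta$. So $A_j/\bar w_j$ and $A_j'/\bar w_j$ lie in $[0.99,1.01]$. Let $A=\sum_jA_j$ and $A'=\sum_jA_j'$, and set $w_j=A_j/A$ and $w_j'=A_j'/A'$. These weights are within $5\%$ of $\bar w_j$, so both models lie in $\CC$.

\emph{Proof of (ii).} The polynomial $\omega$ has $2k+2$ simple roots. Hence $\sum_{\omega(y)=0}p(y)/\omega'(y)=0$ whenever $\deg p\le2k$. Taking $p=B_l$ gives
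\[ E_l:=A'\pi_l'-A\pi_l=-c\sum_{\nu=1}^2\frac{B_l(z_\nu)}{\omega'(z_\nu)}. \]
Use the norm $\|E\|^2=\sum_lE_l^2/B_l(a)$. By the binomial theorem, the vector $(B_l(z))_l$ has norm $\rho(z)^{2k}$. Since $z_\nu<\alpha_j<\alpha_j'$, we have $|\omega'(z_\nu)|\ge|z_1-z_2|\,q(z_\nu)^2$. So (a) and (c) give
\[ \|E\|\lesssim t\bar w\sum_\nu\frac{\rho(z_\nu)^{2k}q'(\alpha_i)^2}{q(z_\nu)^2}\lesssim\frac{t\bar w}{\Lambda^2}. \]
By Cauchy--Schwarz, $|A'-A|=|\sum_lE_l|\le\|E\|$. The coin $a$ is not coin $i$, so $\pi_l\ge B_l(a)/(2k)$. From $A'(\pi'-\pi)=E-(A'-A)\pi$ we conclude that
\[ A'\sqrt{\chi^2(\pi'\|\pi)}\le(\sqrt{2k}+1)\|E\|. \]

\emph{Proof of (iii).} For $j\ne i$ we have $w_j'-w_i\ge0.95/k-1.05\cdot3/(4k)\ge1/(8k)$. This suffices because $t/\zeta\le1/2$.

For $j=i$, the mean value theorem gives $\ln(A_i/A_i')=t\,\Omega_i'(y)/\Omega_i(y)$ for some $y\in[\alpha_i,\alpha_i']$. Here
\[ \frac{\Omega_i'(y)}{\Omega_i(y)}=\sum_\nu\frac1{y-z_\nu}+\sum_{j\ne i}\Bigl(\frac1{y-\alpha_j}+\frac1{y-\alpha_j'}\Bigr), \]
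which differs from $2\sum_{j\ne i}1/(\alpha_i-\alpha_j)$ by $\lesssim1+t/\zeta^2$. Also $|\ln(A/A')|\lesssim\|E\|\lesssim t$. By (d),
\[ |\ln(w_i/w_i')|\ge\frac t\zeta\Bigl(\frac{16}{9k}-k^{O(1)}(\zeta+t/\zeta)\Bigr)\ge\frac t{k\zeta}. \]
Finally, $|w_i-w_i'|\ge\min\{w_i,w_i'\}\,|\ln(w_i/w_i')|\ge\bar wt/(2k\zeta)$.
\end{proof}

\subsection{Recovery without separation}\label{sec:free}

\begin{lemma}\label{lem:compare}
If the first $n$ moments of two $k$-coin models agree to within $\xi$, where $0<\xi\le3^{-n}$, then $\Tran(\M,\M')\le50\,\xi^{1/n}/n$.
\end{lemma}
\begin{proof}
Let $f$ be $1$-Lipschitz on $\mathbb R$, and put $\theta=22\xi^{1/n}/n\le8/n$. The probability density $\phi(y)=\frac3{2\pi}(\sin y/y)^4$ has second moment $3/4$, and its Fourier transform vanishes outside $[-4,4]$. Let $F(x)=\int f(x-\theta y)\phi(y)\,dy$. Then $|F-f|\le\theta$, $|F'|\le1$, and the spectrum of $F'$ lies in $[-4/\theta,4/\theta]$. By Theorem~\ref{thm:band}, $|F^{(r)}|\le(4/\theta)^{r-1}$ for $r\ge1$.

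Choose distinct $x_0,\dots,x_n\in[0,1]$ that include both supports. At these points $F$ agrees with its Newton interpolant $\sum_{r=0}^nF[x_0,\dots,x_r]\prod_{j<r}(x-x_j)$. The constant term integrates to zero against $\M-\M'$. For $r\ge1$, the divided difference is at most $(4/\theta)^{r-1}/r!$ in absolute value, and the product has $\|\cdot\|_1\le2^r$. Since $\sum_{r\le n}y^r/r!\le(ey/n)^n$ for $y\ge n$,
\[ \Bigl|\int F\,d(\M-\M')\Bigr|\le\frac{\theta\xi}4\sum_{r=1}^n\frac{(8/\theta)^r}{r!}\le\frac{\theta\xi}4\Bigl(\frac{8e}{n\theta}\Bigr)^n\le\frac\theta4. \]
Hence $\Tran(\M,\M')\le2\theta+\theta/4\le50\,\xi^{1/n}/n$.
\end{proof}

Without separation, $\tilde L$ need not be positive. We repair this by mixing in a little of the uniform distribution.

\begin{lemma}\label{lem:reg}
Let $\M$ be any $k$-coin model. Suppose $\max_j|\tilde\mu_j-\mu_j|\le\xi$ and $0<\eta:=2\cdot24^n\xi\le1$. Put $L^*(p)=(\tilde L(p)+\eta\int_0^1p)/(1+\eta)$. Then $L^*$ is positive, its nodes lie in $[0,1]$ and are at least $\xi$ apart, and its first $n$ moments are within $40^n\xi$ of those of $\M$.
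\end{lemma}
\begin{proof}
The shifted Legendre polynomial $P_r$ satisfies $|P_r|\le1$ on $[0,1]$, $\int_0^1P_r^2=1/(2r+1)$, and $\|P_r\|_1=\sum_j\binom rj\binom{r+j}j\le6^r$. Expanding in this basis shows that, for $\deg p\le n$,
\[ \|p\|_1\le(n+1)^26^n\int_0^1|p|\le24^n\int_0^1|p|. \]
If $p\ge0$ on $[0,1]$, then $\tilde L(p)\ge-\xi\|p\|_1\ge-\frac\eta2\int_0^1p$. Therefore
\begin{equation}\label{eq:pos}
L^*(p)\ge\frac\eta4\int_0^1p\ge\frac\xi2\|p\|_1.
\end{equation}
Taking $p=f^2$ shows that $L^*$ is positive. Taking $p=xf^2$ and $p=(1-x)f^2$ shows that its nodes lie in $[0,1]$.

Next take $p=\prod_{j\ne i}(x-y_j)^2$. It is monic, so \eqref{eq:pos} gives $u_i\prod_{j\ne i}(y_i-y_j)^2\ge\xi/2$. Every factor on the left is at most $1$, so every gap is at least $\sqrt{\xi/2}\ge\xi$.

Finally, the moments of $L^*$ are within $\xi+\eta\le40^n\xi$ of the $\mu_j$, since $n\ge3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
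(Part 1.) Run Algorithm~\ref{alg} on the moments of $L^*$, with $g=\xi$ and $\theta=\eps/4$. By Lemma~\ref{lem:reg}, the Gauss rule of $L^*$ is a $k$-coin model whose moments are within $(n\eps/100)^n$ of those of $\M$. By Lemma~\ref{lem:compare}, it is within $\eps/2$ of $\M$ in transportation distance. By Lemma~\ref{lem:fast}, the output is within $2\theta=\eps/2$ of that rule. The runtime follows from $\log\log(1/(\theta\xi))=O(\log k+\log\log(1/\eps))$.

Each $\tilde\mu_j$ in \eqref{eq:mom} is a mean of independent $[0,1]$-valued variables. By Hoeffding's inequality, $\xi^{-2}\ln(4k/\delta)$ samples suffice.

(Part 2.) Let $x_j=\frac12+3\eps(j-k)\in[0,1]$ for $0\le j\le n$. Give $x_j$ the weight $2^{1-n}\binom nj$, in $\M$ if $j\equiv k\pmod2$ and in $\M'$ otherwise. Both are $k$-coin models, and $\Tran(\M,\M')\ge3\eps$. The signed measure $\sigma=\M-\M'$ is an $n$th difference, so it annihilates all polynomials of degree less than $n$.

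The heaviest atom of $\M$ is at $\frac12$, so $\pi_l\ge B_l(\frac12)/k$. With $m=2k$, we have $\sum_lB_l(x)B_l(y)/B_l(\frac12)=(1+(2x-1)(2y-1))^{2k}$. Consequently
\[ \chi^2(\pi'\|\pi)\le k\sum_{r=n}^{2k}\binom{2k}r\Bigl(\int(2x-1)^r\,d\sigma\Bigr)^2\le4k(2k+1)(6k\eps)^{2n}. \]
Now apply Theorem~\ref{thm:test}.
\end{proof}

\appendix
\section{Deferred Proofs}\label{app:deferred}

\begin{proof}[Proof of Lemma~\ref{lem:config}]
We use throughout that $(k-1)g\le(k-\frac34)\zeta$ and $\zeta\le1/k$.

\emph{The biases.} In each of two cases we define $v^*$, put $b=(1-v^*)/2$, and place a \emph{block} of $d+1\ge2$ biases in arithmetic progression with step $g$.

\emph{Case A: the first term of $\Lambda$ is at least the second.} This includes $k=2$. Let $v^*=0$ and $d=k-1$, and center the block at $\frac12$. It lies in $[\frac3{8k},1-\frac3{8k}]$.

\emph{Case B: the second term is larger.} Let $v^*$ attain the maximum in $\Psi_{k-2}$, and let $d=k-2$. The block is $\alpha_{k-j}=1-\zeta/4-jg$ for $0\le j\le k-2$. Note that $\alpha_{k-j}\ge1-(j+1)\zeta$ and $\alpha_2-g\ge\frac1{2k}$. The remaining bias is
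\[ \alpha_1=\min\bigl\{\alpha_2-g,\ \max\{b,\tfrac1{2k}\}\bigr\}. \]
We have $\alpha_2-\alpha_1\ge\frac1{4k}$. This is clear if $\zeta\ge\frac1{4k}$, and otherwise $\alpha_2\ge\frac34$ while $\alpha_1\le\frac12$.

\emph{The coins $a$ and $i$.} In Case B with $\alpha_1=\max\{b,\frac1{2k}\}$, let $a=\alpha_1$. In all other situations the $k$ biases form a progression of step $g$ with $\alpha_1<b<\alpha_k$, and we let $a$ be the largest bias not exceeding $b$. Either way,
\begin{equation}\label{eq:a}
\tfrac1{4k}\le a\le\tfrac12,\qquad|a-b|\le\tfrac2k.
\end{equation}
Exactly two members of the block have $r$ members on their left and $r'$ on their right with $1\le|r-r'|\le2$. Let $\alpha_i$ be one of the two that differs from $a$.

\emph{Parts (b) and (d).} Let $M=g^dd!\,2^{-d}$. Since $\binom dr\ge2^d/(2(d+1))$, we have $|q'(\alpha_i)|\le g^dr!\,r'!\le2kM$. Every $j$ satisfies $|q'(\alpha_j)|\ge M/(4k)$, by the estimate \eqref{eq:den} with $g$ in place of $\zeta$, together with $\alpha_2-\alpha_1\ge\frac1{4k}$ in Case B. This proves (b).

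In (d), the block contributes $1/g$ times the difference of the $r$th and $r'$th harmonic numbers. This has absolute value at least $1/(kg)$. The extra bias of Case B contributes at most $4k$.

\emph{Parts (a) and (c).} For $\nu=1,2$ let
\[ v_\nu=\Bigl(1-\frac1k\Bigr)v^*+\frac\nu{3k}\in\Bigl[\frac1{3k},1-\frac1{3k}\Bigr],\qquad z_\nu=\frac{v_\nu-1}{2v_\nu}. \]
Part (a) is immediate. Fix $\nu$, drop the subscript, and put $b'=(1-v)/2$. Then $|b'-b|\le\frac1{2k}$, $z=-b'/v$ and $1-z=(1-b')/v$. By \eqref{eq:a},
\[ v^2\rho(z)^2=1+\frac{(a-b')^2}{a(1-a)}\le1+\frac{50}k. \]
Also $v^k|q(z)|=2^{-k}\Pi$, where $\Pi=\prod_j(1+v(2\alpha_j-1))$. Since $g^d\le2\zeta^d$, we obtain
\begin{equation}\label{eq:c}
\frac{\rho(z)^k|q'(\alpha_i)|}{|q(z)|}\lesssim\frac{2^kM}\Pi\lesssim\frac{d!\,\zeta^d}\Pi.
\end{equation}
For $|x|\le1$ we have $\frac1{3k}\le1+vx\le2$ and $1+vx\ge(1-\frac1k)(1+v^*x)$. In Case A this gives $\Pi\ge(1-\frac1k)^k\ge\frac14$. In Case B it gives
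\[ \Pi\ge\frac1{3k}\prod_{j=1}^{k-1}\bigl(1+v(1-2j\zeta)\bigr)\ge\frac1{2(3k)^3}\prod_{j=0}^{k-3}\bigl(1+v(1-2j\zeta)\bigr)\ge\frac{\Psi_{k-2}}{8(3k)^3}. \]
In both cases the right side of \eqref{eq:c} is $\lesssim$ the reciprocal of the larger term of $\Lambda$. This proves (c).
\end{proof}

\section{Useful Theorems}

\begin{theorem}[Gauss quadrature; see {\cite[Chapter I]{Chi}}]\label{thm:gauss}
Let $\tilde L$ be positive. There is a unique monic $Q$ of degree $k$ with $\tilde L(Qf)=0$ for all $f$ of degree less than $k$. Its roots $y_1<\dots<y_k$ are real and simple, and there are $u_j>0$ with $\tilde L(p)=\sum_ju_jp(y_j)$ whenever $\deg p\le2k-1$.
\end{theorem}
In the Lagrange basis of the $y_j$, the forms $\tilde L(xf^2)$ and $\tilde L(f^2)$ are both diagonal. So by Courant--Fischer the $y_j$ are the min-max values of their quotient.

\begin{theorem}[Fast algebra]\label{thm:fast}
Each of the following takes $O(k\log^2k)$ arithmetic operations: multiplying two polynomials of degree $O(k)$; evaluating such a polynomial at $k$ points~\cite{BM}; solving a nonsingular $k\times k$ Toeplitz or Hankel system~\cite{BGY}. If a polynomial of degree $k$ has its roots in the unit disk and $\gamma\ge2$, then all its roots can be approximated to within $2^{-\gamma}$ in $O(k\log^2k\,(\log^2k+\log\gamma))$ operations~\cite[Theorem 1.1]{Pan}.
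\end{theorem}

\begin{theorem}[Bernstein's derivative inequality; see {\cite[Chapter 11]{Boas}}]\label{thm:band}
If a bounded continuous function $F$ on $\mathbb R$ has spectrum in $[-T,T]$, then $\sup|F'|\le T\sup|F|$.
\end{theorem}

\begin{theorem}[Two-point bound; see {\cite[Theorem 2.2 and Lemma 2.7]{Tsy}}]\label{thm:test}
Let $\chi^2(\pi'\|\pi)=\sum_l(\pi_l'-\pi_l)^2/\pi_l$. If a test on $s$ independent samples distinguishes $\pi$ from $\pi'$ with both error probabilities at most $\delta$, then $s\,\chi^2(\pi'\|\pi)\ge\ln(1/(4\delta))$.
\end{theorem}

\end{document}
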